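# Lower Bounds for Ridge Estimation at Every Density on a Product Space: A Topological Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density ridge is defined through the gradient and the Hessian, and its usual rate of estimation is that of the Hessian. We determine the products of spheres $\Omega_{p_1}\times\cdots\times\Omega_{p_m}$ on which this rate can be beaten at even one density. For ridges of order $d$, this is possible exactly when the dimensions $p_j\le d$ add up to $0$ or to $d$. On all other products, including every torus, the Hessian rate is a local minimax lower bound at every positive smooth density, with no assumption on the ridge. On these products, the standard regularity conditions also force the plug-in estimator of the whole ridge to be inconsistent, although it attains the Hessian rate for a generic density.

*Keywords:* Ridge estimation, Directional data, Product manifolds, Local minimax risk, Morse theory.

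## 1 Introduction

Density ridges summarize a point cloud by curves and surfaces along which it concentrates. Zhang and Chen (2021b) extended their estimation to products of Euclidean and directional spaces. For a four times differentiable density in dimension $D$, their Hausdorff bound is of order $(\log n/n)^{2/(D+8)}$ at the best bandwidth. This is the rate for estimating a Hessian.

However, some ridges are easier to estimate. If the gradient vanishes along the ridge, errors in the eigenvectors have no first-order effect, and the faster gradient rate applies. A worst-case lower bound cannot tell whether a given space carries such a favorable density.

In this paper, we bound the error of all estimators at each individual density. On $\Omega_{p_1}\times\cdots\times\Omega_{p_m}$, the answer for ridges of order $d$ is decided by the condition
$$\sum_{j:\,p_j\le d}p_j\in\{0,d\}.\tag{$\star$}$$
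It always holds on a single sphere and never on a torus. On $\Omega_p\times\Omega_q$ with $p\le q$, it holds exactly when $d\le p$ and $d<q$.

**Main Results.**

- At every positive $C^s$ density, the local minimax risk is at least of order $n^{-(s-2)/(2s+D)}$, unless the density is *flat*. Flat densities exist on a product of spheres if and only if $(\star)$ holds, and their exponent is $(s-1)/(2s+D)$; see Section 3.
- When $(\star)$ fails, every density satisfying the hypotheses of the ridge consistency theorem of Zhang and Chen (2021b) violates its conclusion. The conclusion nevertheless holds on an open dense set of densities; see Section 4.
- The lower bounds extend to Euclidean factors and to ridges trimmed at a density level, where the topology of the superlevel set replaces $(\star)$; see Section 5 for examples.

**Related Work.** Upper bounds at the Hessian rate appear in Genovese et al. (2014), Zhang and Chen (2021a,b), and Qiao and Polonik (2025), all under an eigengap and further conditions. Qiao (2026) studies the part of the ridge that attracts the subspace constrained mean shift (SCMS) flow. The closest work is Qiao (2023), who shows under regularity conditions that the Euclidean plug-in estimator has the gradient rate on flat ridges and the Hessian rate otherwise; see also Chen et al. (2015). Our dichotomy holds for all estimators and needs no ridge regularity. We know of no earlier classification of the spaces on which the faster rate occurs.

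Several of our tools are borrowed. The topological argument adapts Bott's (1959) proof of the Lefschetz hyperplane theorem. The examples use the observation of Zhai et al. (2023) that concave transformations shrink ridges. The generic upper bound draws on the transversality approach of Damon (1998) and Miller (1998), and on Robinson's (1976) stability theory for inequalities.

### 1.1 Setup and Notation

We observe i.i.d. points $Z_1,\dots,Z_n$ with density $f$ on
$$\mathcal S=\Omega_{p_1}\times\cdots\times\Omega_{p_m}\times\mathbb R^l,\qquad D=p_1+\cdots+p_m+l,$$
where $\Omega_p$ is the unit sphere of dimension $p\ge1$. We fix $1\le d<D$ and an integer $s\ge3$.

Distances are geodesic, and $A\oplus r$ is the closed $r$-neighborhood of $A$. The Hausdorff distance $\mathrm{Haus}$ is infinite when exactly one set is empty. The norm $\|g\|_j$ is the largest supremum norm of the covariant derivatives of $g$ of orders $0,\dots,j$. Homology $\mathsf H_k$, cohomology $\mathsf H^k$, and Betti numbers $b_k$ have coefficients in $\mathbb Z/2$. Constants may depend on $f$ but not on $n$.

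## 2 Background

### 2.1 Kernel Density Estimator on $\mathcal S$

Let $\hat f$ be the kernel density estimator (KDE) with von Mises and Gaussian product kernels,
$$\hat f(z)=\frac{C_{\mathbf h}}n\sum_{i=1}^n\exp\Big(-\sum_j\frac{|z_j-Z_{i,j}|^2}{2h_j^2}\Big),$$
with one nonrandom bandwidth per factor. For two factors, bounded fourth derivatives, and $h_j\asymp h\to0$ with $nh^{D+4}/|\log h|\to\infty$, Lemma B.2 of Zhang and Chen (2021b) gives
$$\|\hat f-f\|_k=O(h^2)+O_P\Big(\sqrt{\tfrac{|\log h|}{nh^{D+2k}}}\Big),\qquad k\le2.\tag{1}$$

### 2.2 Ridges on $\mathcal S$

Let $\lambda_1\ge\cdots\ge\lambda_D$ be the eigenvalues of the Riemannian Hessian $\mathcal Hf(z)$. A *trailing space* is a span of orthonormal eigenvectors for $\lambda_{d+1},\dots,\lambda_D$. It is unique when $\lambda_d>\lambda_{d+1}$. In that case, we write $P$ for the projection onto it and $X=P\operatorname{grad}f$ for the SCMS vector field.

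The ridge $\mathcal R(f)$ is the set where $\lambda_{d+1}<0$ and $\operatorname{grad}f$ is orthogonal to the trailing space. Ties may be broken by any rule. We always have $\mathcal R^\circ(f)\subset\mathcal R(f)\subset\overline{\mathcal R}(f)$, where
$$\mathcal R^\circ(f)=\{\lambda_{d+1}<\min(0,\lambda_d),\ X=0\},$$
$$\overline{\mathcal R}(f)=\{\lambda_{d+1}\le0,\ \operatorname{grad}f\perp\text{some trailing space}\}.$$
The second set is defined by a closed condition on the gradient and Hessian.

To allow trimming, fix a regular value $\tau<\sup f$ such that $\{f\ge\tau\}$ is compact, and put
$$W=\{f>\tau\},\qquad \mathcal R^\tau(g)=\mathcal R(g)\cap\{g>\tau\},\qquad B(f)=\sum_{k=0}^d\dim\mathsf H_k\big(W,\mathcal R^\tau(f)\big).$$
The *untrimmed setting* is $l=0$ and $\tau<0$. There $W=\mathcal S$ and the target is the whole ridge.

### 2.3 Local Minimax Risk

Set $\varepsilon_n=n^{-1/(2s+D)}$ and $\bar\varepsilon_n=(\log n/n)^{1/(2s+D)}$. Let $\mathcal U_n(f)$ be the set of densities $g$ with $\|g-f\|_j\le\varepsilon_n^{s-j}$ for $0\le j\le s$. The local minimax risk at $f$ is
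$$r_n(f)=\inf\Big\{r:\ \text{some estimator }\widetilde{\mathcal R}\text{ has }\sup_{g\in\mathcal U_n(f)}\mathbb P_g\big(\mathrm{Haus}(\widetilde{\mathcal R},\mathcal R^\tau(g))>r\big)\le\tfrac14\Big\}.$$
The estimator in this definition may depend on $f$. Our upper bounds use a single estimator that does not.

## 3 The Best Attainable Rate on $\mathcal S$

### 3.1 A Lower Bound at Every Density

We call $f$ **flat** if every point of $\overline{\mathcal R}(f)\cap W$ is a critical point of $f$ and belongs to $\mathcal R^\circ(f)$.

**Theorem 1.** *Let $f$ be a $C^s$ density that is positive on $W$.*

*(a) If $f$ is not flat, then $\liminf_n r_n(f)/\varepsilon_n^{s-2}>0$.*

*(b) If $f$ is flat, then $\liminf_n r_n(f)/\varepsilon_n^{s-1}>0$. Moreover, $\mathcal R^\tau(f)$ is a closed $d$-manifold and $B(f)=0$.*

Part (a) allows ridges with self-intersections, repeated eigenvalues, or nonempty interior. The next proposition describes when $B(f)=0$ is impossible.

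**Proposition 2.** *Suppose that $\mathcal R^\tau(f)$ is a relatively closed $d$-dimensional submanifold of $W$, possibly empty.*

*(a) In the untrimmed setting, $B(f)\ge b_d(\mathcal S)-1$, and $B(f)\ge1$ unless $(\star)$ holds.*

*(b) If $d=1$, then $B(f)\ge b_1(W)-b_0(W)$.*

### 3.2 Classification of Product Spaces

**Theorem 3.** *In the untrimmed setting, the following are equivalent.*

*(i) Condition $(\star)$ holds.*

*(ii) Some positive $C^s$ density is flat.*

*(iii) Some positive $C^s$ density has $\liminf_n r_n(f)/\varepsilon_n^{s-2}=0$.*

*The density in (ii) can be taken real analytic. There is an estimator, depending only on $s$, whose error is $O_P(\bar\varepsilon_n^{\,s-1})$ uniformly over $\mathcal U_n(f)$ for every flat $C^s$ density $f$.*

Together with Theorem 5 below, this identifies the best local rate up to a logarithmic factor.

| Space | Orders with best rate $n^{-\frac{s-1}{2s+D}}$ | Orders with best rate $n^{-\frac{s-2}{2s+D}}$ |
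|---|---|---|
| $\Omega_q$ | all | none |
| $\Omega_p\times\Omega_q$, $p<q$ | $d\le p$ | $d>p$ |
| $(\Omega_p)^m$, $m\ge2$ | $d<p$ | $d\ge p$ |
| Torus $(\Omega_1)^m$ | none | all |

Taking $s=4$ shows that the exponent $2/(D+8)$ cannot be improved at any positive density on a torus, by any estimator.

## 4 Regularity Conditions on $\mathcal S$: Pitfall and Solution

The ridge consistency theorem of Zhang and Chen (2021b, Theorem B.4) assumes the following on an $r_*$-neighborhood of the ridge. We require them only on $\mathcal R^\tau(f)\oplus r_*$.

- **(E)** $\lambda_{d+1}\le-\beta_0$ and $\lambda_d-\lambda_{d+1}\ge\beta_0$, for some $\beta_0>0$.
- **(T)** $D^{3/2}\,|(I-P)\operatorname{grad}f|\,\|\nabla^3f\|_{\max}\le\beta_0^2/4$.

Here $\|\nabla^3f\|_{\max}$ is the largest absolute third partial derivative of the extension of $f$ that is constant along rays in each directional factor.

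• **Pitfall.** The topology of the space forces $\hat f$ to have critical points that a regular ridge cannot contain. These become estimated ridge points far from the true ridge.

**Theorem 4.** *Let $f$ be a $C^3$ density satisfying (E), and suppose that $\|\hat f-f\|_2\to0$ in probability. Consider either of two cases.*

*(a) Condition (T) holds, and $N=B(f)$. In this case, Proposition 2 applies.*

*(b) The setting is untrimmed, $d$ is odd, and $N=\sum_{k=0}^d(-1)^{d-k}b_k(\mathcal S)$.*

*With probability tending to one, $\mathcal R^\tau(\hat f)$ contains at least $N$ points at distance greater than $r_*$ from $\mathcal R^\tau(f)$. If $N\ge1$ and $f$ is $C^s$ and positive on $W$, then $r_n(f)\ge r_*/2$ for every $n$.*

When $(\star)$ fails on a product of spheres, (E) and (T) therefore imply $\mathrm{Haus}(\mathcal R(\hat f),\mathcal R(f))>r_*$ with probability tending to one. On $(\Omega_1)^m$, there are at least $\binom md-1$ distant points. For filaments ($d=1$), condition $(\star)$ fails exactly when there are at least two circle factors, and (E) alone then forces inconsistency.

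These statements concern the whole estimated ridge. They do not affect bounds for its restriction to a small neighborhood of the true ridge, such as that of Genovese et al. (2014).

• **Solution.** The rate is recovered by dropping (E) and (T), so that the ridge may end where $\lambda_{d+1}$ meets $\lambda_d$ or $0$.

**Theorem 5.** *In the untrimmed setting, there is an open dense subset $\mathcal G$ of the positive $C^s$ densities with the following property. For $f\in\mathcal G$ and every $C^2$ function $g$ with $\|g-f\|_2$ sufficiently small,*
$$\mathrm{Haus}(\mathcal R(g),\mathcal R(f))\le C\|g-f\|_2.$$
*The estimator of Theorem 3 has error $O_P(\bar\varepsilon_n^{\,s-2})$ uniformly over $\mathcal U_n(f)$.*

Under (1), the KDE thus attains the rate stated by Zhang and Chen (2021b) at every $f\in\mathcal G$. When $(\star)$ fails, no member of $\mathcal G$ satisfies both (E) and (T), so those conditions describe a nowhere dense set.

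## 5 Examples

### 5.1 Example I: Toroidal Data

On $\Omega_1\times\Omega_1$, let $f(\theta,\phi)=u(\theta)$, where $u$ is a positive smooth Morse function with $q$ modes. The ridge consists of the $q$ circles over these modes. Condition (E) holds near them, and the left side of (T) vanishes there.

The circles span one of the two dimensions of $\mathsf H_1(\mathcal S)$, so $B(f)=1+(q-1)=q$. At least $q$ distant points therefore appear in the estimated ridge. Trimming removes this obstruction if it reduces $W$ to disjoint annuli around the circles.

### 5.2 Example II: Filament Networks

On $\Omega_2\times\mathbb R$, suppose that the retained region $W$ is connected and has $b\ge2$ independent loops, as in a model of the cosmic web. Take $d=1$. By Theorem 1 and Proposition 2, no estimator beats the Hessian rate at $f$. If (E) and (T) also hold, the trimmed plug-in ridge has at least $b-1$ distant points with probability tending to one.

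## 6 Conclusion and Future Work

The dimensions of the factors determine whether any ridge on a product of spheres can be estimated at a better exponent than a Hessian. Two questions remain open. Our upper and lower bounds differ by a logarithmic factor, and we have not shown that this factor is needed at every density. For $d\ge2$, we also do not know whether Theorem 4(b) is the only obstruction to consistency under (E) alone.

---

# Supplement

- **Appendix A** proves the risk bounds in Theorem 1.
- **Appendix B** proves the topological part of Theorem 1 and Proposition 2.
- **Appendices C, D, and E** prove Theorems 3, 4, and 5.

Tangent spaces at nearby points are identified by parallel transport.

## A Local Lower Bounds

We use Le Cam's two-point method (Tsybakov, 2009). Write $\varepsilon=\varepsilon_n$, and take normal coordinates $y$ at a point in a fixed compact subset of $W$. Let $\zeta$ be smooth, equal to $1$ on $\{|y|\le1\}$, and supported in $\{|y|<2\}$. Let $\zeta_1\ge0$ be a nonzero smooth function supported in $\{2<|y|<3\}$.

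For a vector $a$ and a symmetric matrix $Q$ with $|a|\le\kappa\varepsilon^{s-1}$ and $\|Q\|\le\kappa\varepsilon^{s-2}$, define
$$g=f+\big(a^\top y+\tfrac12y^\top Qy\big)\zeta(y/\varepsilon)-\nu\,\zeta_1(y/\varepsilon),$$
where $\nu=O(\kappa\varepsilon^s)$ makes $\int g=1$. At the center, this adds $a$ to the gradient and $Q$ to the Hessian. We have
$$\|g-f\|_j\le C\kappa\varepsilon^{s-j},\qquad n\int\frac{(g-f)^2}f\le C\kappa^2n\varepsilon^{2s+D}=C\kappa^2.$$

Fix $\kappa$ small. For large $n$, any two such functions $g,g'$ lie in $\mathcal U_n(f)$, and their $n$-sample laws have total variation distance less than $1/2$. Disjoint events cannot have probability at least $3/4$ under the two respective laws. Hence
$$r_n(f)\ge\tfrac12\mathrm{Haus}(\mathcal R^\tau(g),\mathcal R^\tau(g')).\tag{2}$$
Since $s\ge3$, the gradients and Hessians of $g$ and $g'$ are Lipschitz near the centers, uniformly in $n$.

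**Proof of Theorem 1(a).** Take $z\in\overline{\mathcal R}(f)\cap W$ that violates flatness. Write $\gamma=\operatorname{grad}f(z)$ and $H=\mathcal Hf(z)$. Let $V\perp\gamma$ be a trailing space, with projection $\Pi_V$, and put $\delta=\kappa\varepsilon^{s-2}/2$.

By (2), it suffices to find a point of $\mathcal R^\circ(g)$ near $z$ whose distance from $\overline{\mathcal R}(g')$ is at least a constant times $\delta$. Perturbations are centered at $z$ and have $a=0$ unless stated otherwise. There are three cases.

• **Case 1: $\lambda_{d+1}=0$.** For $g$, take $Q=-\delta\Pi_V$, so that $z\in\mathcal R^\circ(g)$. For $g'$, take $Q=\delta I$. The $(d+1)$-th eigenvalue of $\mathcal Hg'$ is then positive on a ball of radius $c\delta$ about $z$.

• **Case 2: $\gamma\ne0$.** Take $g$ as in Case 1. Let $v\in V$ be a unit eigenvector for $\lambda_D$, and put
$$A=H-(\lambda_D-\delta)I,\qquad w=A^{-1}\gamma/|A^{-1}\gamma|.$$
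The matrix $A$ is positive definite. Also $w\perp v$, because $Av=\delta v$ and $v\perp\gamma$. For $g'$, take
$$Q=-\delta vv^\top-\theta\delta(vw^\top+wv^\top)$$
with a small constant $\theta>0$.

Suppose that a point within $c\delta$ of $z$ lies in $\overline{\mathcal R}(g')$. The gradient there is $\gamma'=\gamma+O(c\delta)$, and the Hessian is $H+Q+F$ with $\|F\|=O(c\delta)$. Its smallest eigenvalue $\mu$ has a unit eigenvector $u\perp\gamma'$.

The smallest eigenvalue of $H-\delta vv^\top$ is separated from the others by at least $\delta$. When $c$ is small relative to $\theta$, the Weyl and Davis–Kahan inequalities give
$$\mu=\lambda_D-\delta+O(\theta\delta),\qquad u=v+O(\theta),$$
after a choice of sign. The eigenvector equation reads $Au=(\mu-\lambda_D+\delta)u-Qu-Fu$. Its inner product with $w$ is
$$\frac{\gamma^\top u}{|A^{-1}\gamma|}=(\mu-\lambda_D+\delta)\,w^\top u+\theta\delta\,v^\top u-w^\top Fu=\theta\delta+O(\theta^2\delta)+O(c\delta).$$
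The left side has absolute value at most $|\gamma-\gamma'|\,\|A\|/|\gamma|=O(c\delta)$. Choosing first $\theta$ and then $c$ small gives a contradiction.

• **Case 3: $\gamma=0$ and $\lambda_d=\lambda_{d+1}=\lambda<0$.** Let $v\in V$ be a unit eigenvector for $\lambda$. Put $r=c\delta$ and $z_1=\mathrm{Exp}_z(rv)$.

For $g'$, take $Q=-\delta\Pi_V$. For small $c$, the resulting eigengap persists on $\{|y|\le2r\}$. There the trailing projection is $\Pi_V+O(c)$, and the gradient is $(H+Q)y+O(r^2)$. The projected gradient therefore has $v$-component $(\lambda-\delta)v^\top y+O(cr)$, which is nonzero when $|y-rv|\le r/2$. Thus $\overline{\mathcal R}(g')$ misses the ball of radius $r/4$ about $z_1$.

Because of the tie, $H$ has another trailing space $V'$ with $V'\perp v$. At $z_1$, the gradient of $f$ is $\lambda rv+O(r^2)$ and its Hessian is $H+O(r)$. Center $g$ at $z_1$, and choose $a,Q$ so that these become exactly $\lambda rv$ and $H-\delta\Pi_{V'}$. This requires $|a|=O(c^2\delta^2)$ and $\|Q\|\le2\delta$, which is allowed for small $c$ because $2s-4\ge s-1$. Then $z_1\in\mathcal R^\circ(g)$. ∎

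**Proof of the risk bound in Theorem 1(b).** A global maximum $z$ lies in $\overline{\mathcal R}(f)\cap W$, hence in $\mathcal R^\circ(f)$. Take $g=f$. For $g'$, take $Q=0$ and a vector $a$ of length $\kappa\varepsilon^{s-1}$ in the trailing space. The projected gradient of $g'$ is uniformly Lipschitz near $z$ and equals $a$ at $z$. It therefore has no zero within distance $c|a|$, and (2) applies. ∎

## B Topology of Attracting Ridges

Write $K=\mathcal R^\tau(f)$ for a $C^3$ density $f$. We call $K$ *attracting* if two conditions hold:

- $\lambda_{d+1}<\min(0,\lambda_d)$ on $K\oplus r_*$ for some $r_*>0$;
- $\langle v,\nabla_vX\rangle<0$ at each point of $K$, for every nonzero $v$ in the trailing space.

The second condition and the retraction in Step 2 below also appear in Qiao (2026). The condition makes $X$ a transverse $C^1$ section of the trailing bundle along $K$. Hence $K$ is a relatively closed $d$-submanifold of $W$.

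Every critical point of $f$ in $W\cap(K\oplus r_*)$ lies in $K$. Since $\tau$ is a regular value, the critical points in $W\setminus K$ form a compact set $\mathcal C$ disjoint from $K\oplus r_*$.

We use the Morse inequalities in the following form (Milnor, 1963; for $C^1$ functions, Chang, 1993, Chapter I). Let $u$ be $C^1$ on a manifold $U$, with compact superlevel sets and a regular value $t$. Suppose that the critical points in $\{u<t\}$ are finite in number and nondegenerate, and that $u$ is smooth near them. Then $\dim\mathsf H_k(U,\{u\ge t\})$ is at most the number of them with exactly $k$ positive Hessian eigenvalues.

**Lemma B.1.** *Let $K$ be attracting. Let $O$ be an open neighborhood of $\mathcal C$ with compact closure in $W\setminus(K\oplus r_*)$. If $g$ is a smooth Morse function on $O$ that is sufficiently $C^1$-close to $f$, then $g$ has at least $\dim\mathsf H_k(W,K)$ critical points in $O$ with exactly $k$ positive Hessian eigenvalues.*

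**Proof.** *Step 1: gluing.* Take a smooth cutoff $\theta$, compactly supported in $O$ and equal to $1$ near $\mathcal C$. Set $f_1=f+\theta(g-f)$. When $g$ is close to $f$, the critical points of $f_1$ in $W\setminus K$ lie in a compact subset of the interior of $\{\theta=1\}$. They are therefore finitely many critical points of $g$. Let $c_k$ count those with $k$ positive eigenvalues.

Take $\tau<a<b$ so close to $\tau$ that $f$ has no critical value in $[\tau,b]$ and $f,f_1>b$ on the support of $\theta$. Put $W_a=\{f>a\}$ and $K_b=K\cap\{f\ge b\}$.

*Step 2: the SCMS flow.* Let $\rho=|X|^2/2$, and consider the compact sets
$$N_\delta=\{z\in K\oplus r_*:\ f\ge a,\ \rho\le\delta\}.$$
They decrease to $K\cap\{f\ge a\}$ as $\delta\downarrow0$. For small $\delta$, the set $N_\delta$ thus lies in the interior of $K\oplus r_*$, and on it
$$X\rho=\langle X,\nabla_XX\rangle\le-c\rho,\qquad Xf=|X|^2.$$
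The flow of $X$ preserves $N_\delta$, and its speed decays exponentially and uniformly. It therefore deformation retracts every closed forward invariant set $Y\subset N_\delta$ onto $Y\cap K$.

*Step 3: raising the ridge.* Let $\chi$ be smooth and nonincreasing, with $\chi=1$ near $0$ and $\chi=0$ on $[\delta/2,\infty)$. Extend $\chi(\rho)$ by zero from $N_\delta\cap W_a$ to $W_a$. Choose $t>\sup_{W_a}\log(f_1-a)$ and define
$$u=\log(f_1-a)+\big(t-\log(b-a)\big)\chi(\rho)\quad\text{on }W_a.$$
The coefficient of $\chi(\rho)$ is positive. The function $u$ is $C^1$ and has compact superlevel sets.

By Step 2, $Xu>0$ on $(N_\delta\cap W_a)\setminus K$, so the added term creates no critical point. The critical points of $u$ on $K$ are those of $f$, and $u>t$ at each of them. All other critical points are those counted in Step 1, with the same signatures, and $u<t$ there.

The set $Y=\{u\ge t\}$ lies in $N_\delta$, is forward invariant, and meets $K$ in $K_b$. Step 2 and the Morse inequalities give
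$$\dim\mathsf H_k(W_a,K_b)=\dim\mathsf H_k(W_a,Y)\le c_k.$$
As $a,b\downarrow\tau$, these groups have direct limit $\mathsf H_k(W,K)$, whose dimension is therefore at most $c_k$. ∎

**End of the proof of Theorem 1(b).** If $f$ is flat, then $K$ is the set of critical points in $\overline{\mathcal R}(f)\cap\{f\ge\tau\}$. This is a compact subset of $\mathcal R^\circ(f)$. On it, $\nabla X=P\,\mathcal Hf$. Hence $K$ is attracting and is a closed $d$-manifold.

Points of $\mathcal C$ are not in $\overline{\mathcal R}(f)$, so $\lambda_{d+1}>0$ on $\mathcal C$. Choose $O$ with $\lambda_{d+1}>0$ on its closure, and a smooth Morse function $g$ that is $C^2$-close to $f$ there. Every critical point of $g$ in $O$ has more than $d$ positive eigenvalues. Lemma B.1 gives $B(f)=0$. ∎

**Proof of Proposition 2.** By the exact sequence of the pair,
$$\dim\mathsf H_k(W,K)=\dim\operatorname{coker}\big(\mathsf H_k(K)\to\mathsf H_k(W)\big)+\dim\ker\big(\mathsf H_{k-1}(K)\to\mathsf H_{k-1}(W)\big).$$
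The Betti numbers of $W$ are finite. If $b_0(K)$ is infinite, so is $B(f)$. Otherwise, we keep the cokernel in degree $d$ and the kernel in degree $0$. Since a $d$-manifold has $b_d(K)\le b_0(K)$,
$$B(f)\ge b_d(W)-b_d(K)+b_0(K)-b_0(W)\ge b_d(W)-b_0(W).$$
This proves (b) and the first bound in (a).

Now suppose that $W=\mathcal S$ and $B(f)=0$. Restriction $\mathsf H^k(\mathcal S)\to\mathsf H^k(K)$ is bijective for $k<d$ and injective for $k=d$. In particular, $K$ is a nonempty connected closed manifold and $b_d(\mathcal S)\le1$. Recall that
$$\mathsf H^*(\mathcal S)=(\mathbb Z/2)[x_1,\dots,x_m]/(x_1^2,\dots,x_m^2),\qquad\deg x_j=p_j.$$

Let $J=\{j:p_j\le d\}$. If $J$ is empty, then $(\star)$ holds. For $j\in J$, the class $x_j$ is nonzero on $K$. By Poincaré duality, it has nonzero product with a class of degree $d-p_j<d$, and that class comes from $\mathcal S$. Thus $x_j$ divides a nonzero monomial of degree $d$.

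There is at most one such monomial, because $b_d(\mathcal S)\le1$. It contains every $x_j$ with $j\in J$, and its degree excludes all other generators. Hence $\sum_{j\in J}p_j=d$. ∎

## C Proof of Theorem 3

Theorem 1(a) gives (iii)⇒(ii). Theorem 1(b) and Proposition 2 give (ii)⇒(i).

• **Construction: (i)⇒(ii).** Write $z=(z_1,\dots,z_m)$ and $J=\{j:p_j\le d\}$. Let $e_j$ be a pole of $\Omega_{p_j}$. Define
$$f_0(z)=\begin{cases}\sum_{j\notin J}e_j^\top z_j,&\text{if }\sum_{j\in J}p_j=d,\\[3pt] \sum_{i=1}^{d+1}z_{1,i}^2+\sum_{j\ge2}e_j^\top z_j,&\text{if }J=\emptyset.\end{cases}$$
The maximum set $K$ is a copy of $\prod_{j\in J}\Omega_{p_j}$ in the first case and of $\Omega_d$ in the second. In both cases, it has dimension $d$, and the Hessian is negative definite in its normal directions. At every other critical point, some factor is at a minimum, which contributes at least $d+1$ positive eigenvalues.

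Near $K$, the zero set of the projected gradient is a $d$-manifold containing $K$, so it equals $K$. Near the other critical points, $\lambda_{d+1}>0$. Thus the critical set of $f_0$ has a neighborhood $U$ with $\overline{\mathcal R}(f_0)\cap U=K$.

Let $f$ be the density proportional to $C-e^{-Af_0}$, where $A>0$ and $C$ is large enough to make it positive. Write $\gamma=\operatorname{grad}f_0$ and $H_0=\mathcal Hf_0$. Then $\mathcal Hf$ is a positive multiple of $H_1=H_0-A\gamma\gamma^\top$.

Take $z\in\overline{\mathcal R}(f)$, with trailing space $V\perp\gamma$. Both matrices preserve $V$ and $V^\perp$. They agree on $V$, and $H_0\succeq H_1$ on $V^\perp$. Hence $z\in\overline{\mathcal R}(f_0)$, as in Zhai et al. (2023). Moreover, $\gamma\in V^\perp$ gives
$$\gamma^\top H_1\gamma\ge\lambda_{\max}(H_0|_V)\,|\gamma|^2\ge-\|H_0\|\,|\gamma|^2,$$
so $A|\gamma|^2\le2\|H_0\|$. For large $A$, this forces $z\in U$ and therefore $z\in K$. Points of $K$ are critical points in $\mathcal R^\circ(f)$, so $f$ is flat.

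• **Stability at a flat density.** Let $f$ be flat, with ridge $K$. We show that
$$\mathrm{Haus}(\mathcal R(g),K)\le C\|g-f\|_1\quad\text{when }\|g-f\|_2\text{ is small}.\tag{3}$$
Since $K$ is a $d$-manifold of critical points, its normal space is the trailing space. Put $\beta=\min_K|\lambda_{d+1}|$ and $\eta=\|g-f\|_1$, and let $X_g$ be the projected gradient of $g$. For $z\in K$ and a small normal vector $y$, we have $\operatorname{grad}f(\mathrm{Exp}_zy)=\mathcal Hf(z)y+O(|y|^2)$. The trailing projection of $g$ at that point is close to $P(z)$. Therefore, uniformly in $z$,
$$\Phi(y):=P(z)X_g(\mathrm{Exp}_zy)=\mathcal Hf(z)y+e(y),\qquad|e(y)|\le\tfrac\beta2|y|+\eta.$$

The condition defining $\overline{\mathcal R}$ is closed, so compactness places $\overline{\mathcal R}(g)$ in a small neighborhood of $K$. Each of its points is $\mathrm{Exp}_zy$ for some $z$ and normal $y$ with $\Phi(y)=0$. This gives $|y|\le2\eta/\beta$.

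Conversely, for each $z\in K$, we have $\langle\Phi(y),y\rangle\le0$ on the sphere $|y|=2\eta/\beta$. Brouwer's theorem gives a zero of $\Phi$ in the closed ball. Since $P(z)$ is injective on nearby trailing spaces, this zero is a point of $\mathcal R^\circ(g)$. This proves (3).

• **The estimator: (ii)⇒(iii).** Take a finite smooth partition of unity $\{\theta_\alpha\}$ subordinate to charts with volume densities $J_\alpha$. Let $k$ be a smooth compactly supported kernel on $\mathbb R^D$ with integral $1$ and vanishing moments of orders $1,\dots,s-1$. With $h=\bar\varepsilon_n$, set
$$\tilde f(z)=\sum_\alpha\frac1{nh^DJ_\alpha(z)}\sum_{i=1}^n\theta_\alpha(Z_i)\,k\Big(\frac{z-Z_i}h\Big),$$
computing each summand in its chart.

Under $g\in\mathcal U_n(f)$, Taylor's theorem bounds the bias of the $j$-th derivatives by $Ch^{s-j}$. Bernstein's inequality on a grid of polynomial size bounds their uniform stochastic error by $C\sqrt{\log n/(nh^{D+2j})}=Ch^{s-j}$, with probability tending to one. Hence, uniformly over $g\in\mathcal U_n(f)$,
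$$\|\tilde f-f\|_j+\|g-f\|_j=O_P(\bar\varepsilon_n^{\,s-j}),\qquad j=1,2.\tag{4}$$
Applying (3) to $\tilde f$ and to $g$ shows that $\mathcal R(\tilde f)$ has error $O_P(\bar\varepsilon_n^{\,s-1})$. Finally, $\bar\varepsilon_n^{\,s-1}=o(\varepsilon_n^{s-2})$. ∎

## D Proof of Theorem 4

**Lemma D.1.** *Under (E) and (T), the ridge $K=\mathcal R^\tau(f)$ is attracting.*

**Proof.** Let $\gamma_j$ be the component of $\gamma=\operatorname{grad}f$ in the $j$-th sphere, and put $\Gamma^2=\sum_{j\le m}|\gamma_j|^2$. Regard $z_j$ as the unit normal to that sphere. For tangent $w$, homogeneity of the extension gives
$$\nabla^2f(z_j,w)=-\langle\gamma_j,w_j\rangle,\qquad\nabla^3f(z_j,z_j,w)=2\langle\gamma_j,w_j\rangle.$$
The Riemannian Hessian is the tangential part of $\nabla^2f$, and the second fundamental form is $-\sum_j\langle u_j,v_j\rangle z_j$. If $T$ is the tangential part of $\nabla^3f$, then
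$$(\nabla_u\mathcal Hf)(v,w)=T(u,v,w)+\sum_j\big(\langle u_j,v_j\rangle\langle\gamma_j,w_j\rangle+\langle u_j,w_j\rangle\langle\gamma_j,v_j\rangle\big).$$
In Frobenius norm, $\|\nabla^3f\|_F^2\ge\|T\|_F^2+12\Gamma^2$. The ambient dimension is at most $2D$. The operator norm therefore satisfies
$$\|\nabla\mathcal Hf\|\le\|T\|_F+2\Gamma\le\tfrac2{\sqrt3}\|\nabla^3f\|_F\le\tfrac2{\sqrt3}(2D)^{3/2}\|\nabla^3f\|_{\max}.$$
On $K$, where $P\gamma=0$, condition (T) yields $|\gamma|\,\|\nabla\mathcal Hf\|\le\sqrt{2/3}\,\beta_0^2$.

As in Genovese et al. (2014), the Davis–Kahan inequality gives $\|\nabla_vP\|\le\|\nabla_v\mathcal Hf\|/\beta_0$. For a unit trailing vector $v$,
$$\langle v,\nabla_vX\rangle=\langle v,\mathcal Hf\,v\rangle+\langle v,(\nabla_vP)\gamma\rangle\le-\big(1-\sqrt{2/3}\big)\beta_0<0.\qquad∎$$

**Lemma D.2.** *If $n>D$, then $\hat f$ is almost surely a Morse function.*

**Proof.** Let $F(z,Z)$ be the gradient at $z$ of the kernel centered at $Z$. Let $\Delta(z,Z)$ be the squared determinant, in orthonormal bases, of its derivative in $Z$. This function is analytic and is nonzero at $Z=z$.

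Since $\mathcal S$ is connected, every zero of $\Delta$ has finite order in $Z$. In a chart, it lies on a hypersurface $\{\partial_Z^\alpha\Delta=0\}$ whose defining function has nonzero $Z$-gradient. Consequently, the closed set
$$\mathcal N=\{(z,Z_1,\dots,Z_n):\ \Delta(z,Z_i)=0\text{ for all }i\}$$
is covered by countably many manifolds of dimension $D+nD-n<nD$. Its projection to the sample space is null.

Outside $\mathcal N$, the derivative of $\operatorname{grad}\hat f(z)$ with respect to the sample is surjective. By the parametric transversality theorem, all critical points are nondegenerate for almost every sample. ∎

**Proof of Theorem 4.** A nondegenerate critical point with at most $d$ positive eigenvalues is a ridge point under every tie-breaking rule.

• **Case (a).** By Lemma D.1, the ridge is attracting, so Proposition 2 and Lemma B.1 apply. Any $g$ that is close to $f$, and is smooth and Morse on $O$, has at least $B(f)$ such critical points in $O$. They satisfy $g>\tau$ and lie outside $K\oplus r_*$.

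• **Case (b).** By (E), the ridge $K$ is the zero set of $X$ in $K\oplus r_*$, and it is compact. Take a compact neighborhood $U\subset K\oplus r_*$ of $K$ with smooth boundary. Let $g$ be a smooth Morse function that is $C^2$-close to $f$, and continue to write $P$ for the projection defined by $f$. Then $P\operatorname{grad}g\ne0$ on $(K\oplus r_*)\setminus\operatorname{int}U$. Each critical point of $g$ in $U$ has at most $d$ positive eigenvalues.

The vector fields
$$P\operatorname{grad}g+t(I-P)\operatorname{grad}g,\qquad-1\le t\le1,$$
do not vanish on $\partial U$. Thus $\operatorname{grad}g$ and $(2P-I)\operatorname{grad}g$ have the same total index in $U$. They also have the same zeros with opposite indices, because $\det(2P-I)=(-1)^d=-1$. The total index is therefore zero.

Let $c_k$ count all critical points of $g$ with $k$ positive eigenvalues. Each has index $(-1)^{D-k}$ as a zero of the gradient. The strong Morse inequality for $-g$ (Milnor, 1963, §5) states that
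$$\sum_{k=0}^d(-1)^{d-k}c_k\ge\sum_{k=0}^d(-1)^{d-k}b_k(\mathcal S)=N.$$
The points in $U$ contribute zero to the left side. Hence at least $N$ critical points with $k\le d$ lie outside $K\oplus r_*$.

In both cases, Lemma D.2 allows $g=\hat f$ with probability tending to one. For the risk bound, fix $n$ and take $g$ to be a density, with the required smoothness and Morse property, that is arbitrarily close to $f$ in $C^s$ and in total variation. Then $g\in\mathcal U_n(f)$, and the argument for (2) gives $r_n(f)\ge r_*/2$. ∎

## E Proof of Theorem 5

• **Lifting the ridge.** Let $G$ be the compact manifold of pairs $w=(z,E)$, where $E$ is a $d$-dimensional subspace of the tangent space at $z$. Write $H_E$ and $H_{E^\perp}$ for the compressions of $\mathcal Hg(z)$ to $E$ and $E^\perp$. Define
$$\sigma_g(w)=\big(\Pi_{E^\perp}\operatorname{grad}g,\ \Pi_{E^\perp}\mathcal Hg|_E\big),\qquad\psi_g(w)=\min\{0,\lambda_{\min}(H_E)\}-\lambda_{\max}(H_{E^\perp}).$$
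Let $\mathcal Z_g=\{\sigma_g=0\}$. Then $\mathcal R^\circ(g)$ and $\overline{\mathcal R}(g)$ are the projections of $\mathcal Z_g\cap\{\psi_g>0\}$ and $\mathcal Z_g\cap\{\psi_g\ge0\}$, respectively.

We have $\psi_g(w)=\min_\omega L_g(w,\omega)$, where
$$L_g(w,\omega)=\operatorname{tr}(H_ESS^\top)-\operatorname{tr}(H_{E^\perp}TT^\top).$$
Here $\omega=((S,a),T)$ ranges over pairs of unit vectors in $\operatorname{End}(E)\oplus\mathbb R$ and $\operatorname{End}(E^\perp)$, with the Frobenius norm. The pairs $(w,\omega)$ form a compact manifold.

Let $\mathcal G$ consist of the positive $C^s$ densities for which both sections $\sigma_f$ and $(\sigma_f,L_f)$ are transverse to zero. This set is open by compactness. To see that it is dense, approximate a given density by a smooth one and add a polynomial of degree at most two in the ambient coordinates. Such polynomials realize every gradient and Hessian at a point. The gradient and the off-diagonal Hessian block control $\sigma_f$, while adding $-t\Pi_{E^\perp}$ to the Hessian fixes $\sigma_f$ and adds $t$ to $L_f$. By parametric transversality, almost every polynomial works. Adding a constant restores total mass one.

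• **An error bound.** Fix $f\in\mathcal G$. We claim that, for small $t>0$,
$$\text{each }w\in\mathcal Z_f\text{ with }\psi_f(w)\ge-t\text{ is within }Ct\text{ of some }w'\in\mathcal Z_f\text{ with }\psi_f(w')>t.\tag{5}$$
By compactness, it suffices to work near a point $w_0\in\mathcal Z_f$ with $\psi_f(w_0)=0$. Trivialize $E$ and $E^\perp$ by local orthonormal frames.

At each minimizer $\omega$ of $L_f(w_0,\cdot)$, both $L_f$ and its $\omega$-derivative vanish. Transversality therefore makes $d_wL_f(w_0,\omega)$ nonzero on $T_{w_0}\mathcal Z_f$. These restricted covectors form a compact convex set, because $L_f$ is linear in $(SS^\top,TT^\top)$, which ranges over a compact convex set. Separating the covectors from zero gives $\xi\in T_{w_0}\mathcal Z_f$ and $c>0$ with $d_wL_f(\xi)\ge2c$ for every minimizer.

Work in a $C^1$ chart of $\mathcal Z_f$. For $w$ near $w_0$ and small $u>0$, any minimizer $\omega$ at $w+u\xi$ is close to a minimizer at $w_0$. Hence
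$$\psi_f(w+u\xi)-\psi_f(w)\ge L_f(w+u\xi,\omega)-L_f(w,\omega)\ge cu.$$
Taking $u=3t/c$ proves (5).

• **Stability.** Let $\eta=\|g-f\|_2>0$ be small. Then $|\sigma_g-\sigma_f|$ and $|\psi_g-\psi_f|$ are at most $C\eta$. Transversality and compactness give $\operatorname{dist}(w,\mathcal Z_f)\le C|\sigma_f(w)|$, so $\mathcal Z_g$ lies within $C\eta$ of $\mathcal Z_f$.

Conversely, on a normal slice at a point of $\mathcal Z_f$, we have $\sigma_f(y)=Ay+o(|y|)$ uniformly, with $A^{-1}$ uniformly bounded. The continuous map $y\mapsto y-A^{-1}\sigma_g(y)$ sends a ball of radius $C\eta$ into itself. By Brouwer's theorem, $\mathcal Z_f$ lies within $C\eta$ of $\mathcal Z_g$.

Since $\psi_f$ is Lipschitz, each point of $\mathcal Z_g\cap\{\psi_g\ge0\}$ is within $C\eta$ of a point of $\mathcal Z_f$ with $\psi_f\ge-C\eta$. By (5), it is within $O(\eta)$ of $\mathcal Z_f\cap\{\psi_f>0\}$.

In the other direction, apply (5) to a point of $\mathcal Z_f\cap\{\psi_f\ge0\}$, with $t$ a sufficiently large multiple of $\eta$. A point of $\mathcal Z_g$ within $C\eta$ of the resulting $w'$ has $\psi_g>0$. Projecting to $\mathcal S$ gives
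$$\overline{\mathcal R}(g)\subset\mathcal R^\circ(f)\oplus C\eta,\qquad\overline{\mathcal R}(f)\subset\mathcal R^\circ(g)\oplus C\eta.$$
This proves the Hausdorff bound. The rate for $\mathcal R(\tilde f)$ follows from (4) and the triangle inequality. ∎
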